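# The price of potential induced teleportation: sharp exponents for search and ranking

Claude

*Autonomous unpublished manuscript*

**Abstract** The potential induced random walk of Chow, Ye and Zhou picks its next node among its neighbors with Boltzmann weights. Its teleporting version adds $n$ uniformly sampled nodes to the candidates. We ask how much harm these extra candidates can do. If the walk reaches a target within expected time $T$ from every node, we prove that the teleporting walk does so within $O(T^{5/2}+nT^2)$, for every graph, potential and temperature. For all $n$ and all large $T$, this order is attained on trees of large degree, with the global minimizer as target. For fixed $n$, on bounded-degree graphs with $N$ nodes, no node has more than $O(N^{2/3})$ times the stationary probability of the global minimizer, and this is sharp up to a factor $\log^2N$. Neither effect occurs for the reversible chain through which the algorithm was originally analyzed, which differs from the chain that the algorithm runs.

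**Keywords** Random teleportation · Hitting time · Non-reversible Markov chain · Importance resampling · Node ranking

## 1 Introduction

This paper determines how far random teleportation can degrade a potential induced random walk. Chow, Ye and Zhou [7] introduced the walk and its teleporting version for two tasks on large graphs: finding the node of lowest potential, and ranking nodes by how often they are visited. Teleportation helps greatly in two of their three tests. In the third, on a tree, they observe that it can pull the walker off the branch leading to the optimum. We ask how costly such interference can be.

The analysis in [7] uses a reversible chain in which the total weight of the sampled candidates is replaced by its mean. The algorithm itself behaves differently. Its local moves are balanced with respect to a measure resembling the Gibbs distribution at temperature $\beta/2$. Its teleports, taken alone, are balanced at temperature $\beta$. The combination is in general not reversible.

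In the literature the two ingredients are well understood separately. The local move is the globally balanced proposal of Zanella [12], who also notes the squaring of the target distribution. Teleportation on a graph without edges is iterated sampling importance resampling [2,3]. Hitting times of the related independence sampler are studied in [10]. Samsonov et al. [11] combine resampling with local moves that have the same invariant distribution, a property that fails here. For constant potentials one obtains the reversible walk with uniform jumps of [6]. Hitting times under constant-rate or controlled restarts are treated in [5,9], and their sensitivity to reversible perturbations in [8]. To our knowledge, no bound on the search time of the actual algorithm in terms of that of the walk was known.

Our results are collected in Table 1. The main tool compares teleport flows on an arbitrary graph with those on the graph without edges. It needs no formula for the stationary distribution, and it yields both exponents.

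**Table 1** Worst cases for $n$ teleportation nodes. Here $T$ is the hitting time without teleportation and $x^*$ is a global minimizer. In the last row, $n$ and the degree bound $d\ge3$ are fixed.

| | Averaged chain of [7] | Actual algorithm |
|---|---|---|
| Hitting time | at most $(n+2)T+2$ | $\Theta(T^{5/2}+nT^2)$ |
| $\max_y\pi_y/\pi_{x^*}$ | at most $d+1$ | $N^{2/3+o(1)}$ |

Section 2 derives the exact transition probability, and Section 3 proves the flow comparison. Upper bounds follow in Sect. 4 and matching examples in Sect. 5.

## 2 The algorithms

### 2.1 Potential induced random walk and teleportation

Let $G=(V,E)$ be a connected graph with $N\ge2$ nodes, let $\phi:V\to\mathbf R$, and let $\beta>0$. As in [7], the neighborhood $\mathcal N_x$ contains $x$. Put
$$w_x=e^{-\phi(x)/\beta},\qquad W_x=\sum_{y\in\mathcal N_x}w_y,\qquad c_x=w_xW_x,\qquad r=n/N.$$
Any positive weights arise from some potential, and global minimizers are the nodes of largest weight $w^*$.

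**Algorithm 1** From $x$, move to $y\in\mathcal N_x$ with probability $w_y/W_x$.

**Algorithm 2** From $x$, draw $n$ independent uniform nodes and append them to the list $\mathcal N_x$, keeping repetitions. Move to an entry chosen with probability proportional to its weight.

A step of Algorithm 2 is a *teleport* if an appended entry is chosen, and is *local* otherwise. Given a target $z$, let $T$ and $T_n$ be the largest expected hitting times of $z$, over starting nodes, for Algorithms 1 and 2. Algorithm 1 is the network walk with conductances $w_xw_y$, loops included. We use standard facts about such walks from [1].

### 2.2 Exact transition probability

Let $S_j$ be the total weight of $j$ independent uniform nodes. For $s>0$ define
$$g(s)=\mathbb E\frac1{s+S_n},\quad b(s)=\mathbb E\frac1{s+S_{n-1}},\quad p(s)=\mathbb E\frac{S_n}{s+S_n}=1-sg(s),\quad \sigma(s)=\frac{p(s)}{g(s)}.$$
Algorithm 2 teleports from $x$ with probability $p(W_x)$, and its transition probability is
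$$P(x,y)=1_{\mathcal N_x}(y)\,w_y\,g(W_x)+r\,w_y\,b(W_x+w_y).\tag{2.1}$$
In particular,
$$p(s)=r\sum_yw_y\,b(s+w_y).\tag{2.2}$$
The functions $g,b,p$ are decreasing, while $sb(s)$ and $sp(s)$ are nondecreasing.

**Lemma 2.1**

(a) *The function $\sigma$ is nondecreasing and at most $\mathbb ES_n$, and $\sigma(s)/s=p(s)/(1-p(s))$ is decreasing.*

(b) *For each $t$, the quantity $K_s(t)=\frac r{p(s)}\sum_{w_y\le t}w_y\,b(s+w_y)$ is nonincreasing in $s$.*

(c) *For every $a>0$,*
$$r\sum_{y:\,g(w_y)>2/a}w_y\le a\,\mathbb P(S_n<a).$$

*Proof* (a) We have $\sigma=1/g-s$, so $\sigma'=\mathbb E(s+S_n)^{-2}/g^2-1\ge0$. Jensen's inequality gives $1/g\le s+\mathbb ES_n$. The last claim follows from $sg=1-p$.

(b) As a mixture of log-convex functions, $b$ is log-convex. For $s<s'$ the likelihood ratio $b(s'+w)/b(s+w)$ is therefore nondecreasing in $w$. Hence the distribution functions satisfy $K_{s'}\le K_s$.

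(c) If $g(w)>2/a$, then $\mathbb E[(w+S_n)^{-1};\,w+S_n<a]>1/a$. By exchangeability, the left side is thus at most
$$ar\sum_y\mathbb E\Big[\frac{w_y}{w_y+S_n};\,w_y+S_n<a\Big]=\frac{an}{n+1}\,\mathbb P(S_{n+1}<a)\le a\,\mathbb P(S_n<a).\qquad\square$$

### 2.3 Stationary distribution

Formulas (2.8) and (2.10) of [7] describe the *averaged chain*
$$\bar P(x,y)=\frac{(1_{\mathcal N_x}(y)+r)\,w_y}{W_x+\mathbb ES_n},\qquad \bar\pi_x\propto w_x(W_x+\mathbb ES_n).\tag{2.3}$$
This is not (2.1). If $y\notin\mathcal N_x$ and $w_y\to\infty$, then $\bar P(x,y)\to1$, whereas $P(x,y)\le r$. We write $\pi$ for the stationary distribution of $P$. Without edges, $W_x=w_x$ and (2.1) gives $\pi_x\propto w_x$.

*Remark 2.2* The chain $P$ need not be reversible. Take $n=1$ and three pairwise non-adjacent nodes of weights $1,1,2$. Kolmogorov's cycle condition requires $(W_1+1)(W_2+2)=(W_1+2)(W_2+1)$, which fails unless $W_1=W_2$.

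*Remark 2.3* The conditional resampling idea of [2] restores $\bar\pi$ with one node of memory. After a teleport, let the node just left replace one of the $n$ draws in the next step. Give mass $c_x$ to the state "at $x$ after a local step" and mass $rw_xw_y$ to "at $x$ after a teleport from $y$". With the remembered node placed in a random slot, the candidates $(y_1,\dots,y_n)$ at $x$ have mass $N^{-n}w_x(W_x+\sum_iw_{y_i})$. The local and teleport flows from $x$ to $y$ are then $1_{\mathcal N_x}(y)w_xw_y$ and $rw_xw_y$. So these masses are stationary, and their marginal is proportional to $\bar\pi$.

## 3 Flow analysis

We treat two settings together.

- In the *search setting*, Algorithm 2 starts at a node other than $z$ and stops at $z$. We let $m_x$ be the expected number of steps taken from $x$, and set $\iota=1$.
- In the *stationary setting*, there is no target, $m=\pi$, and $\iota=0$.

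By (2.1), the teleport flows out of $x$ and into $y$ are
$$O_x=m_x\,p(W_x),\qquad I_y=r\,w_y\,\theta(w_y),\qquad\text{where }\ \theta(s)=\sum_xm_x\,b(W_x+s).\tag{3.1}$$
The function $\theta$ is decreasing and $s\theta(s)$ is nondecreasing. We abbreviate $\sum_{w_y\le t}I_y$ to $I(w\le t)$, and similarly for other sums.

### 3.1 Electrical description of runs

A *run* begins at the starting node or at the landing node of a teleport. It ends at the next teleport or on arrival at $z$.

Put $k_x=w_x\sigma(W_x)$. A local step from $x$ to $y$ has probability $w_xw_y/(c_x+k_x)$, and a teleport has probability $k_x/(c_x+k_x)$. A run is therefore a network walk with killing conductances $k_x$. Let
$$(Lf)(x)=\sum_{y\in\mathcal N_x}w_xw_y\,(f(x)-f(y)),\qquad\Gamma=(L+\operatorname{diag}k)^{-1}.$$
In the search setting, the row and column of $z$ are deleted before inverting, and $\Gamma$ is extended by zero.

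The matrix $\Gamma$ is symmetric and nonnegative, and its entries decrease when $k$ increases. A run from $y$ ends with a teleport from $x$ with probability $R(y,x)=\Gamma(y,x)k_x$. Thus
$$k_yR(y,x)=k_xR(x,y).\tag{3.2}$$

In the search setting, a run from $y$ makes $\ell(y)$ local steps on average and reaches $z$ with probability $u(y)$, where
$$\ell=\Gamma c,\qquad u=1-\Gamma k.$$
The hitting times $h$ of Algorithm 1 solve $Lh=c$ off $z$, so $\ell\le h\le T$. Since exactly one run reaches $z$,
$$\sum_yI_y\,u(y)\le1.\tag{3.3}$$

**Lemma 3.1** *In the search setting, define $\Gamma^\circ,\ell^\circ,u^\circ$ as above from any vector $k^\circ\ge0$, and put $\mathcal C=\sum_yk_y^\circ u^\circ(y)$. Then*
$$\sum_yk_y^\circ\,\ell^\circ(y)=\sum_xc_x\,(1-u^\circ(x))\le T\mathcal C.$$

*Proof* The equality is the symmetry of $\Gamma^\circ$. Off $z$ we have $L(1-u^\circ)=k^\circ u^\circ$. Since $c=Lh$ there and $L$ is symmetric, the middle sum equals $\sum_yh(y)k_y^\circ u^\circ(y)$. $\square$

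### 3.2 Comparison with the graph without edges

The next lemma says that, on balance, runs carry the walker toward larger weights.

**Lemma 3.2** *For every $B\subseteq V$ and $\rho\ge0$,*
$$O(B)\le\iota+\rho\,k(B)+\sum_y(I_y-\rho k_y)^+.\tag{3.4}$$
*Moreover, $O(W\le t)\le\iota+I(w\le t)$ for every $t>0$.*

*Proof* We have $O(B)\le\iota+\sum_yI_yR(y,B)$. By (3.2), $\sum_yk_yR(y,B)\le k(B)$. This proves (3.4).

Now take $B=\{W\le t\}$ and $\rho=r\theta(t)/\sigma(t)$. The ratio $I_y/k_y=r\theta(w_y)/\sigma(W_y)$ is at least $\rho$ if $W_y\le t$, and at most $\rho$ if $w_y>t$. So a node contributes at most $I_y$ to the right side of (3.4) if $w_y\le t$, and nothing otherwise. $\square$

Put $\nu_y=rw_yp(w_y)$. Then $\nu/\mathbb ES_n$ is the stationary teleport flow on the graph without edges.

**Lemma 3.3** *Let $s>0$ and*
$$A\ge A_s:=\frac{\sum_xm_x\,b(W_x\vee s)}{p\big(s+(s\wedge w^*)\big)}.$$
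*Then $I(w\le t)\le A\,\nu(w\le t)+\iota/p(s)$ for all $t\le s$.*

*Proof* Let $D\ge0$ be the maximum of $I(w\le t)-A\nu(w\le t)$ over $0\le t\le s$, and fix a maximizing $t$. For $a>0$ define
$$F(a)=\frac r{p(a)}\sum_{w_y\le t}w_y\big[b(a+w_y)-b((a\vee s)+w_y)\big].$$
This continuous function vanishes for $a\ge s$. For $a\le s$ it equals $K_a(t)-K_s(t)p(s)/p(a)$, so it is nonincreasing by Lemma 2.1(b). Extending the sum to all $y$ shows that $F\le1-p(s)$.

By (3.1) and (2.2),
$$I(w\le t)=\sum_xO_xF(W_x)+r\sum_{w_y\le t}w_y\sum_xm_x\,b((W_x\vee s)+w_y),$$
$$\nu(w\le t)=\sum_x\nu_xF(w_x)+r\sum_{w_y\le t}w_y\sum_xrw_x\,b((w_x\vee s)+w_y).$$
The inner sum in the first line is at most the numerator of $A_s$. The inner sum in the second is at least $p(s+w_y)$, hence at least the denominator of $A_s$. Therefore
$$D\le\sum_xO_xF(W_x)-A\sum_x\nu_xF(w_x)=\int_0^s\big[O(W\le a)-A\nu(w\le a)\big]\,(-dF(a)).$$
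By Lemma 3.2 the integrand is at most $D+\iota$. Hence $D\le(1-p(s))(D+\iota)$, which gives $D\le\iota/p(s)$. $\square$

**Corollary 3.4** *Let $s$ and $A$ be as in Lemma 3.3, let $a>0$, and put $\rho=2rA/a$. Then*
$$\sum_{w_y\le s}\big(I_y-\rho\,w_y\sigma(w_y)\big)^+\le\frac\iota{p(s)}+Aa\,\mathbb P(S_n<a).$$

*Proof* Since $\theta/\sigma$ is decreasing, the positive terms are those with $w_y\le t$, for some $t\le s$. By Lemma 3.3 their sum is at most
$$\frac\iota{p(s)}+\sum_{w_y\le t}w_y\,p(w_y)\Big(rA-\frac\rho{g(w_y)}\Big).$$
A summand is positive only if $g(w_y)>2/a$, and it is at most $rAw_y$. Apply Lemma 2.1(c). $\square$

*Remark 3.5* We have $b(W\vee s)\le2b(W+s)$ and $p(2s)\ge p(s)/2$, so $A=4\theta(s)/p(s)$ is always admissible. In the stationary setting, $A_s\to1/\mathbb ES_n$ as $s\to\infty$. Lemma 3.3 then says that, for every threshold, the stationary rate of teleports to nodes with potential above it is largest on the graph without edges.

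## 4 Search time and node ranking

We write $\lesssim$ and $\gtrsim$ for inequalities up to positive absolute constants.

### 4.1 Search time

We begin with two cases in which the loss is only linear.

**Proposition 4.1** *The averaged chain (2.3) hits $z$ within expected time $(n+2)T+2$ from every node.*

*Proof* Its runs are as in Sect. 3.1, with killing $k_x^\circ=w_x\mathbb ES_n$. Its landing flow is $\rho k^\circ$ for a constant $\rho$, and $\rho\,\mathcal C\le1$ as in (3.3). By Lemma 3.1, the expected number of local steps is at most $T+\rho T\mathcal C\le2T$.

Put $Z=\sum_xk_x^\circ=(\mathbb ES_n)^2/r$. By the Cauchy–Schwarz inequality, $w_x^2\le c_x$ and Lemma 3.1,
$$(Z-\mathcal C)^2=\Big(\sum_xk_x^\circ(1-u^\circ(x))\Big)^2\le nZ\sum_xc_x(1-u^\circ(x))\le nZT\mathcal C.$$
So $Z\le(nT+2)\mathcal C$, and the expected number $\rho Z$ of teleports is at most $nT+2$. $\square$

**Proposition 4.2** *Let $\phi$ be injective and let $\beta=0$, so that both algorithms choose their lowest candidate. If $z$ is the only local minimizer, then $T_n\le\exp(\sum_{j=1}^T1/j)<1.79\,(T+1)$.*

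*Proof* Call a step a record if its best sampled node beats those of all earlier steps, with ties broken by independent continuous labels. Every other step is a greedy step. Cut $\{1,\dots,t\}$ into blocks, each beginning at a record. If $z$ has not been reached at time $t$, all blocks have length at most $T$. The block lengths are distributed as the cycle lengths of a uniform permutation [4]. So this event has probability at most the coefficient of $\xi^t$ in $\exp(\sum_{j\le T}\xi^j/j)$. Sum over $t\ge0$. $\square$

**Theorem 4.3** *For every connected graph, potential, target, $\beta>0$ and $n\ge1$,*
$$T_n\lesssim T^{5/2}+nT^2.$$

*Proof* Fix a starting node and let $\tau=\sum_xm_x$. This is finite because $P$ has positive entries. Choose $s$ with $p(s)=1/(8T)$, and put
$$\kappa=\frac{\sigma(s)}s=\frac1{8T-1},\qquad\eta=\frac s{8T},\qquad\hat w_y=w_y\wedge s,\qquad Q=r\sum_y\hat w_y^2.$$
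Let $\hat S\le S_n$ be the sum of the truncated weights of the sampled nodes. Since $S_n/(s+S_n)\le\hat S/s$, we have $\mathbb E\hat S\ge\eta$. Also $\operatorname{Var}\hat S\le Q$. The Cauchy–Schwarz and Chebyshev inequalities give
$$Q\ge\eta^2/n,\qquad\mathbb P(S_n<\eta/2)\le4Q/\eta^2.\tag{4.1}$$

*Step 1: bounds on $\theta(s)$.* We apply Lemma 3.1 to $k_y^\circ=\hat w_y\,\sigma(W_y\wedge s)$. By Lemma 2.1(a),
$$k^\circ\le k\le k^\circ+\kappa c,\qquad\kappa\hat w^2\le k^\circ\le\kappa s\hat w.$$
Subtracting the linear equations for $u$ and $u^\circ$ gives $u^\circ-u=\Gamma^\circ[(k-k^\circ)u]$. Hence
$$\sum k^\circ(u^\circ-u)=\sum(1-u^\circ)(k-k^\circ)u\le\kappa T\mathcal C\le\mathcal C/7,$$
so $\sum k^\circ u\ge6\mathcal C/7$. The monotonicity properties of $\theta$ give $I_y\ge r\hat w_y\theta(s)\ge r\theta(s)k_y^\circ/(\kappa s)$. Thus (3.3) yields $r\theta(s)\mathcal C\le7\kappa s/6$. Moreover,
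$$\kappa\sum\hat w^2\le\sum k^\circ u^\circ+\kappa\sum c\,(1-u^\circ)\le8\mathcal C/7.$$
Together these give
$$r\theta(s)\,\mathcal C\lesssim\eta,\qquad\theta(s)\,Q\lesssim s.\tag{4.2}$$

*Step 2: teleports.* We have $\theta(s)\ge m(W\le s)\,b(2s)$ and $b(2s)\ge g(2s)\ge7/(16s)$. By (4.1) and (4.2),
$$m(W\le s)\lesssim s\theta(s)\lesssim s^2/Q\lesssim nT^2.$$
A step from any other node is a teleport with probability at most $1/8$. The expected number of teleports is therefore at most $\tau/8+O(nT^2)$.

*Step 3: local steps.* The first run contributes at most $T$. Each step lands by teleport in $\{w>s\}$ with probability at most $\mathbb P(S_n>s)\le2p(s)$. The runs so started contribute at most $2p(s)\tau T=\tau/4$.

For the remaining runs, use Corollary 3.4 with
$$A=32\,T\theta(s),\qquad a=\frac\eta{2\sqrt T},\qquad\rho=\frac{2rA}a.$$
If $w_y\le s$, then $w_y\sigma(w_y)\le k_y^\circ$. Since $\ell\le\ell^\circ$ and $\ell\le T$, Lemma 3.1 gives
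$$\sum_{w_y\le s}I_y\,\ell(y)\le T\Big(\rho\,\mathcal C+8T+Aa\,\mathbb P(S_n<a)\Big).$$
By (4.1) and (4.2),
$$\rho\,\mathcal C\lesssim\frac{T^{3/2}\,r\theta(s)\,\mathcal C}\eta\lesssim T^{3/2},\qquad Aa\,\mathbb P(S_n<a)\lesssim\frac{\sqrt T\,\theta(s)\,Q}\eta\lesssim T^{3/2}.$$
Adding all contributions, $\tau\le3\tau/8+O(T^{5/2}+nT^2)$. $\square$

### 4.2 Node ranking

In the stationary setting $R$ is stochastic and $O=IR$. By (3.2),
$$\frac{\pi_x}{c_x+k_x}=\frac{O_x}{k_x}=\sum_yR(x,y)\,\frac{r\,\theta(w_y)}{\sigma(W_y)}.\tag{4.3}$$
Suppose that each node has at most $d$ neighbors besides itself, and let $x^*$ be a global minimizer. Then (2.3) gives $\bar\pi_y\le(d+1)\bar\pi_{x^*}$. For the actual algorithm we have the following.

**Theorem 4.4** *For every such graph, every potential and every $\beta>0$,*
$$\max_y\frac{\pi_y}{\pi_{x^*}}\le2\,(d+n+1)^{5/3}\Big(\frac Nn\Big)^{2/3}.$$

*Proof* Put $\Delta=d+n+1$ and $q=w^*/\sum_xw_x$, so that $\mathbb ES_n=rw^*/q$. Every list of candidates has total weight at most $\Delta w^*$. Hence $\theta(w^*)$ and $g(W_y)$ are at least $1/(\Delta w^*)$, and $p(W_y)\ge\mathbb ES_n/(\Delta w^*)$. By (4.3) and Lemma 2.1(a),
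$$\pi_{x^*}\ge(w^*)^2\,\frac{r\theta(w^*)}{\mathbb ES_n}\ge\frac q\Delta.$$

Let $s\to\infty$ in Corollary 3.4 and combine it with (3.4) for $B=\{y\}$. With $A=1/\mathbb ES_n$, this gives $O_y\le2rAk_y/a+Aa$ for every $a>0$. Thus $O_y^2\le8A^2rk_y$, and
$$\pi_y^2\le\frac{8A^2r\,w_y}{g(W_y)\,p(W_y)}\le\frac{8\Delta^2q^3}{r^2}.$$
Finally $\pi_y\le\pi_y^{2/3}\le2(\Delta/r)^{2/3}q$. $\square$

## 5 Extremal examples

### 5.1 Construction

The slow search has two ingredients. A corridor leads to the target, but teleports interrupt almost every attempt to cross it. Between attempts, light nodes feed the walker into a trap.

Let $H=16^J$ with $J$ large, and let $\Lambda$ be an integer that will tend to infinity. The *spine* is the path
$$z=x_0,\ x_1,\dots,x_J,\ y_1,\ y_2,\ y_3.$$
In units of $\sqrt\Lambda$, the node $z$ has weight $2$, the node $x_j$ has weight $2^jH^{-1/2}$ for $j\ge1$, and $y_1,y_2,y_3$ have weights $1,\,1/H,\,1$.

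A *bush of type* $(\mu,\omega)$ at a spine node of weight $U$ consists of $\lceil\mu\omega\Lambda/U\rceil$ *stems* adjacent to that node, each carrying $\lceil U/\omega\rceil$ *leaves*. Stems and leaves have weight $\omega$. At $x_j$, for $1\le j\le J$, attach a bush with
$$\mu_j=\frac{128^j}{H^2},\quad\omega_j=\frac H{16^j},\qquad\text{so that}\qquad\mu_j\omega_j=\frac{8^j}H,\quad\mu_j\omega_j^2=2^{-j}.$$
Note that $\sum_j\mu_j\le\sum_j\mu_j\omega_j\le1$. We complete the graph in two ways.

- *Tree I.* Attach a bush $(1,1)$ at $y_1$ and a bush $(1,H^{-1/2})$ at $y_3$. Then attach filler nodes of weight $1/\Lambda$ to $y_3$ until $N=8n\Lambda$.
- *Tree II.* Attach a bush $(n^2,1/n)$ at $y_1$.

For large $\Lambda$, the node $z$ is the unique global minimizer.

### 5.2 Search time

**Theorem 5.1** *There is an absolute constant $t_0$ such that, for every $n\ge1$ and $t\ge t_0$, some tree with a unique global minimizer $z$ has $T\le t$, while Algorithm 2 from a uniform starting node needs expected time $\gtrsim t^{5/2}+nt^2$ to hit $z$.*

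*Proof* It suffices to show that $T\lesssim H$ on both trees, and that Algorithm 2 needs time $\gtrsim H^{5/2}$ on Tree I and $\gtrsim nH^2$ on Tree II.

*Step 1: the limit $\Lambda\to\infty$.* By symmetry we may merge the stems of each bush, the leaves of each bush, and the fillers. The merged transition matrices converge, and $z$ is accessible from every state in the limit. Hence the hitting times converge, and we work with the limit chains.

Measure conductances in units of $\Lambda$. A bush has $(\mu+o(1))\Lambda$ leaves. Its spine–stem edge, its stem–leaf edge and the loop at its leaves each have limiting conductance $\mu\omega^2$. The loop at its stems vanishes. A filler moves to $y_3$ and is never entered.

The total conductance is $O(1)$ and the resistance of the spine is $O(H)$. Algorithm 1 leaves a bush within $O(1)$ expected steps. The commute time identity gives $T\lesssim H$.

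Spine nodes, stems and fillers have $W\to\infty$, while $\mathbb ES_n$ stays bounded. Spine nodes and stems form a vanishing fraction of $V$. So in the limit, teleports go only from leaves to leaves. In Tree I,
$$\mathbb P(S_n=0)\ge5/8,\qquad\mathbb P(S_n\ge1)\ge1-e^{-1/8}.$$
In Tree II, $S_n\ge1$. In both trees, a leaf of weight $\omega$ therefore teleports with probability
$$p(2\omega)\gtrsim1/(\omega\vee1).\tag{5.1}$$

*Step 2: the corridor.* At $x_j$ with $j\ge2$, the odds of moving to $x_{j-1}$ against entering the bush are $2^{2j-1}/H$ to $2^{-j}$. After entering, the walker moves to a leaf and then teleports with probability $\gtrsim16^j/H$. So a run at $x_j$ reaches $x_{j-1}$ with probability $O(2^{-j})$.

This bound is below $1/512$ for all but boundedly many $j$. Hence, for $0\le j\le i\le J$, a run started in the bush at $x_i$ or farther along the spine satisfies
$$\mathbb P(\text{the run reaches }x_j)\lesssim512^{\,j-i}.\tag{5.2}$$
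Note that $\sum_j\mu_j512^{-j}\lesssim H^{-2}$ and $512^{-J}\le H^{-2}$.

The first run starts in the bush at $x_j$ with probability at most $\mu_j$. It therefore reaches $z$ with probability $O(H^{-2})$, which is at most $1/2$ for large $J$. A step from a leaf teleports into that bush with probability at most $\mu_j$ in Tree I, and at most $\mu_j/n$ in Tree II. In Tree II, a run from a leaf at $y_1$ survives its first step with probability at most $2/n$.

Thus each step from a leaf starts a run that reaches $z$ with probability $O(H^{-2})$ in Tree I, and $O(H^{-2}/n)$ in Tree II. Some run must reach $z$. So the expected number $Z$ of steps from leaves satisfies
$$Z\gtrsim H^2\ \text{ in Tree I},\qquad Z\gtrsim nH^2\ \text{ in Tree II}.\tag{5.3}$$
This settles Tree II.

*Step 3: the trap.* In Tree I put $\alpha=\theta(H^{-1/2})/8$. By (3.1), the expected number of landings in a bush $(\mu,\omega)$ is $\mu\omega\theta(\omega)/8\le\alpha\mu\omega$, with equality at $y_3$. There are at most $3\alpha$ teleports on average. By (5.1), the leaves at $y_1$ and $y_3$ contribute $O(\alpha)$ to $Z$.

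On average, at most $(1+\alpha)8^i/H$ runs start in the bush at $x_i$, and at most $1+2\alpha$ start beyond $x_J$. By (5.2), the expected number of teleports from the bush at $x_j$ is
$$\lesssim(1+\alpha)\big(8^j/H+512^{\,j-J}\big).$$
By (5.1), multiplying by $\omega_j=16^{J-j}$ bounds the contribution of this bush to $Z$, up to a constant. Hence
$$Z\lesssim\alpha+(1+\alpha)\sum_{j=1}^J\big(2^{-j}+32^{\,j-J}\big)\lesssim1+\alpha.$$
With (5.3), this gives $\alpha\gtrsim H^2$.

The bush at $y_3$ therefore receives $\alpha H^{-1/2}\gtrsim H^{3/2}$ landings on average. After each, the walker goes to a stem and then to $y_3$ with probability at least $5/32$. The loop at $y_3$ has conductance $1$ and its other edges have total conductance $2/H$. So the walker stays there for at least $H/2$ steps on average. The total time is $\gtrsim H^{5/2}$. $\square$

### 5.3 Node ranking

In this subsection the implied constants may depend on $n$.

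**Theorem 5.2** *Fix $n$. For infinitely many $N$ there is a tree on $N$ nodes of maximum degree three, with a unique global minimizer $x^*$ and another node $y$, such that*
$$\pi_y\gtrsim1\qquad\text{and}\qquad\pi_{x^*}\lesssim N^{-2/3}\log^2N.$$

*Proof* Take a complete binary tree $\mathcal B$ of height $3J$ with root $y$. A node at height $j$ above the leaves has weight $2^{j/2}$ if $j\le2J$, and $2^{j-J}$ otherwise. Take also a path $\mathcal P$ of $\lceil8^J/J^2\rceil$ nodes of weight $2^J$, and a node $x^*$ of weight $2\cdot4^J$.

Join the two ends of $\mathcal P$ to $y$ and to $x^*$ through two nodes of weight $\varepsilon$. As $\varepsilon\to0$ these two nodes become transient and the stationary distribution converges. We may therefore take $\varepsilon=0$, so that runs stay within $\mathcal B$, $\mathcal P$ or $\{x^*\}$.

We have $N\asymp8^J$ and $\mathbb ES_n\asymp2^J/J^2$, and $\mathcal B$ has total weight $O(8^J)$. With probability $\gtrsim1$ all sampled nodes are leaves of $\mathcal B$, and with probability $1-O(J^{-2})$ they all lie in $\mathcal B$. It follows that, for $s\ge1$,
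$$b(s)\gtrsim\frac1s,\qquad\sigma(s)\gtrsim1,\qquad\frac{\sigma(s)}s\lesssim p(s)\lesssim\frac1s+\frac1{J^2}.\tag{5.4}$$

Balance at $x^*$ gives $\pi_{x^*}p(w^*)=I_{x^*}\le r$. Since $p(w^*)\ge\mathbb ES_n/((n+1)w^*)$, we obtain $\pi_{x^*}\lesssim J^24^{-J}$, as claimed.

Let $k(j)$ be the total killing conductance at height $j$. Then
$$k(j)\lesssim8^J\big(2^{-j/2}+J^{-2}\big).$$
For $j\le2J$ this follows from (5.4). For $j>2J$ it follows from $\sigma\le\mathbb ES_n$, since each such level has total weight $4^J$.

The conductance between consecutive levels is at least $8^J$, so the resistance from level $j$ to the leaves is at most $j8^{-J}$. For Algorithm 1 started at $y$, the expected sum of $k_x/c_x$ along the path before it reaches a leaf is therefore at most $\sum_jj8^{-J}k(j)\lesssim1$. A run survives a step at $x$ with probability at least $e^{-k_x/c_x}$. By Jensen's inequality, a run from $y$ reaches a leaf with probability $\gtrsim1$. It then teleports with probability $\gtrsim1$, so $R(y,\text{leaves})\gtrsim1$.

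By (5.4), the ratio $r\theta(w_x)/\sigma(W_x)$ is $\lesssim r\theta(1)$ on $\mathcal B$, and $\gtrsim r\theta(1)$ at the leaves. Also $c_y\ge16^J$ and $\sum_{x\in\mathcal B}(c_x+k_x)\lesssim16^J$. Now (4.3) gives
$$\pi(\mathcal B)\lesssim2^J\theta(1)\lesssim\pi_y.$$
Finally $\theta(1)\ge\pi(\mathcal P)\,b(3\cdot2^J+1)\gtrsim2^{-J}\pi(\mathcal P)$. Thus $\pi_y\gtrsim\pi(\mathcal B)+\pi(\mathcal P)=1-\pi_{x^*}$. $\square$

## 6 Concluding remarks

For a fixed number of teleportation nodes, teleportation never turns a polynomial search into a superpolynomial one, whatever the size of the graph or the range of the potential. It can raise the search time to the power $5/2$. On bounded-degree graphs it can also favor a wrong node over the optimum by a factor $N^{2/3-o(1)}$. Both exponents are exact. They describe worst cases and do not conflict with the gains reported in [7].

Two questions remain. The trees in Theorem 5.1 have large degrees, and we have not determined the search exponent under a degree bound. The modification in Remark 2.3 restores the ranking guarantee $d+1$, but we do not know whether it also restores a linear bound on the search time.
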